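# Sharp Iteration Bounds for the β-Cone Interior Point Algorithm for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Fan and Yan follows the combined homotopy path by damped Newton steps inside a β-cone neighborhood. Its linear convergence was proved assuming uniformly bounded inverse Jacobians. We determine its worst-case iteration count without that assumption, for solvable monotone problems with convex constraints and a strictly feasible start. We add a sign test on the multipliers, which is needed for nonlinear constraints and is redundant for affine ones. For a $C^2$ mapping and $C^3$ constraints, reducing the homotopy parameter below $\epsilon$ takes $\Theta(1/\epsilon)$ iterations in the worst case. If the data have one more derivative and the mapping is monotone on $R^n$ with symmetric Jacobian, the count is $\Theta(\epsilon^{-1/2})$. Dropping only the symmetry brings it back to $\Theta(1/\epsilon)$, but logarithmically many corrector steps per trial point then restore $O(\epsilon^{-1/2})$.

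**Mathematics Subject Classifications:** 90C33, 90C51, 90C60, 65H20

**Keywords:** variational inequality, combined homotopy, β-cone neighborhood, iteration complexity, lower bounds

## 1 Introduction

Let $F:R^n\to R^n$, and let $X=\{x: g(x)\le 0\}$, where the components $g_1,\dots,g_m$ of $g$ are convex. A solution of the variational inequality VI$(X,F)$ is a point $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge 0\quad\text{for all }x\in X. \tag{1}$$

Write $X^0=\{x:g(x)<0\}$, $w=(x,y)$, $Y=\mathrm{diag}(y)$ and $L(w)=F(x)+\nabla g(x)y$.

In 1999, Lin and Li [10] attached to (1) the combined homotopy

$$H(w,\mu)=\begin{pmatrix}H_1\\H_2\end{pmatrix}=\begin{pmatrix}(1-\mu)L(w)+\mu(x-x^{(0)})\\ Yg(x)-\mu Y^{(0)}g(x^{(0)})\end{pmatrix}, \tag{2}$$

where $x^{(0)}\in X^0$ and $y^{(0)}>0$. In 2005, Xu, Yu and Feng [13] treated unbounded sets, and in 2007 they [14] gave a polynomial bound for a combined homotopy method on a class of convex programs.

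In 2010, Fan and Yan [5] replaced the Euler-Newton scheme [1] by one damped Newton step per iteration, accepted when $\|H\|\le\beta\mu$. They proved linear convergence assuming that the inverse Jacobians are uniformly bounded. Such assumptions are customary for methods controlled by a residual [4, 8], but they exclude degenerate problems. The homotopy (2) itself remains useful on such problems, because it contains the regularizing term $\mu(x-x^{(0)})$.

We ask how fast this algorithm is when monotonicity replaces the bounded inverse. Table 1 gives the answer for the number $N(\epsilon)$ of iterations needed to reach $\mu<\epsilon$. In every row the problem is assumed solvable, and the algorithm includes the sign test of Section 2.

**Table 1: Worst-case iteration counts**

| Smoothness | Hypothesis on $F$ | $N(\epsilon)$ |
|---|---|---|
| $F\in C^2$, $g\in C^3$ | monotone on $X$ | $\Theta(1/\epsilon)$ |
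| $F\in C^3$, $g\in C^4$ | monotone on $R^n$ | $\Theta(1/\epsilon)$ |
| $F\in C^3$, $g\in C^4$ | monotone on $R^n$, $F'$ symmetric | $\Theta(\epsilon^{-1/2})$ |
| $F$, $g$ affine | monotone | $\Theta(\log(1/\epsilon))$ |

Symmetry of $F'$ appears in [5, Remark 1] as part of a sufficient condition for nonsingularity. For monotone mappings it is not needed for that purpose, but it halves the exponent. The first three lower bounds use problems in at most four variables that depend on $\epsilon$ and have uniformly bounded data. Fixed polynomial problems come arbitrarily close to the exponents in the first and third rows. To our knowledge, neither the upper nor the lower bounds in the nonlinear rows were known.

Other interior point methods converge linearly on affine monotone problems [9], or under a scaled Lipschitz condition [2]. For convex programs without such structure, Hamad and Hinder [7] recently obtained $\tilde O(\epsilon^{-2/3})$ iterations with Lipschitz Hessians. For $C^4$ data convex on $R^n$, the third row gives $O(\epsilon^{-1/2})$, with one linear system per iteration and no knowledge of problem constants. Accelerated methods have smaller exponents when there are no constraints [3], or when oracle calls are counted instead of linear systems [15]. Our lower bounds concern the β-cone algorithm and are not oracle bounds.

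Section 2 states the algorithm and the assumptions. Section 3 proves the upper bounds and measures the effect of corrector steps. Section 4 gives the worst-case examples.

## 2 Algorithm

Unmarked norms are Euclidean. Put $s=s(x)=-g(x)$ and $c_i=y_i^{(0)}s_i(x^{(0)})$, and fix $0<\beta<\min_i c_i$. The β-cone neighborhood and its positive part are

$$\mathcal N(\beta)=\{(w,\mu):\|H(w,\mu)\|\le\beta\mu,\ 0<\mu\le1\},\qquad \mathcal N_+(\beta)=\mathcal N(\beta)\cap\{y>0\}.$$

On $\mathcal N(\beta)$, the second block of (2) gives

$$0<(c_i-\beta)\mu\le y_is_i\le(c_i+\beta)\mu. \tag{3}$$

Thus $x\in X^0$ on $\mathcal N_+(\beta)$. We allow $m=0$. This case is equivalent to using the single constraint $g\equiv-1$ with $y^{(0)}>\beta$, for which $H_2$ stays zero.

**Algorithm 2.1**

**Step 0 (Initialization).** Choose $\alpha,\delta\in(0,1)$. Start from $w^{(0)}$ with $\mu_0=1$ and $k=0$.

**Step 1 (Stopping test).** Stop if $\mu_k<\epsilon$. Otherwise write $(w,\mu)=(w^{(k)},\mu_k)$.

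**Step 2 (Newton direction).** With $J=H_w'(w,\mu)$, solve

$$J\Delta w=-H(w,\mu)+\alpha\mu H_\mu'(w,\mu). \tag{4}$$

**Step 3 (Backtracking).** Take the largest $\lambda=\lambda_k\in\{1,\delta,\delta^2,\dots\}$ for which $(w+\lambda\Delta w,(1-\alpha\lambda)\mu)\in\mathcal N_+(\beta)$. Call this point $(w^{(k+1)},\mu_{k+1})$, increase $k$, and return to Step 1.

This is the algorithm of [5] with $\mathcal N_+(\beta)$ in place of $\mathcal N(\beta)$. The extra sign test requires no function evaluation.

**Lemma 1** *If $g$ is affine, the sign test does not change the iterates.*

**Proof.** Let $(w,\mu)\in\mathcal N_+(\beta)$, and let $y^+,s^+$ belong to a trial point in $\mathcal N(\beta)$. The second block of (4) gives

$$\frac{y_i^+}{y_i}+\frac{s_i^+}{s_i}=2-\lambda+\lambda\frac{(1-\alpha)\mu c_i}{y_is_i}>0.$$

By (3) the two terms on the left have the same sign. Hence both are positive. ∎

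**Remark 1** For nonlinear constraints the test is needed, and the inclusion $\mathcal N(\beta)\subset X^0\times R^m_{++}\times(0,1]$ stated in [5, Lemma 1] fails. Take $F(x)=\frac52x-1$, $g(x)=3x^2-x-1$, $w^{(0)}=(0,1)$ and $\alpha=\frac12$. Then $\Delta w=(1,-\frac32)$. The full step reaches $(x,y,\mu)=(1,-\frac12,\frac12)$, where $H=0$ but $g(x)=1$.

**Assumption A** *$F\in C^2(R^n)$ is monotone on $X$, each $g_i\in C^3(R^n)$ is convex, and (1) has a solution $x^*$.*

**Assumption B** *Assumption A holds, $F\in C^3$, $g\in C^4$, and $F$ is monotone on $R^n$.*

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. In Section 3 they depend only on:

- the parameters $\alpha,\beta,\delta$ and the vectors $c,y^{(0)}$;
- a bound for $\|x^*-x^{(0)}\|$;
- bounds, on balls about $x^{(0)}$, for the derivatives of $F$ and $\nabla g$ of orders $0,\dots,p$.

Here $p=2$ under Assumption A and $p=3$ under Assumption B. A family of problems is called *$C^p$-bounded* if these quantities can be chosen in common for all its members.

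In the analysis we ignore Step 1 and put $N(\epsilon)=\min\{k:\mu_k<\epsilon\}$ for $0<\epsilon\le\frac12$.

## 3 Global convergence rates

Let $(w,\mu)\in\mathcal N_+(\beta)$ and $\mu^+=(1-\alpha\lambda)\mu$. For a trial point $w^+$ put $R=H(w^+,\mu^+)-(1-\lambda)H(w,\mu)$. By the triangle inequality, the point is accepted whenever

$$\|R\|\le(1-\alpha)\beta\lambda\mu\quad\text{and}\quad y^+>0. \tag{5}$$

If all $\lambda\in(0,\lambda^*]$ are accepted, where $\lambda^*\le 1$, then $\lambda_k\ge\delta\lambda^*$. Assumption A is in force throughout this section.

**Lemma 2** *There is a constant $\bar\mu<1$ such that $\mu_1\le\bar\mu$.*

**Proof.** At $(w^{(0)},1)$ the matrix $J$ is block triangular, with diagonal blocks $I$ and $\mathrm{diag}\,g(x^{(0)})$. Hence $\|\Delta w\|\le C$. By (4) and Taylor's formula, $\|R\|\le C\lambda^2$. Now (5) gives $\lambda_0\ge\gamma$. ∎

In Lemmas 3–5, $(w,\mu)$ is any point of $\mathcal N_+(\beta)$ with $\mu\le\bar\mu$.

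**Lemma 3** *We have $\|x-x^{(0)}\|+\|y\|\le C$ and $\|L(w)\|\le C\mu$.*

**Proof.** For $\bar x\in X$, monotonicity, convexity and (3) give

$$L(w)^T(x-\bar x)\ge F(\bar x)^T(x-\bar x)+y^Ts(\bar x)-2\mu\|c\|_1. \tag{6}$$

Take $\bar x=x^*$ and use $\|H_1\|\le\beta\mu$. This yields

$$(x-x^{(0)})^T(x-x^*)\le\beta\|x-x^*\|+2\|c\|_1,$$

which bounds $\|x-x^{(0)}\|$. Next, $(1-\bar\mu)\|L(w)\|\le\mu(\beta+\|x-x^{(0)}\|)$. Finally, (6) with $\bar x=x^{(0)}$ bounds $y^Ts(x^{(0)})$, and hence $y$. ∎

The inverse of $J$ may be unbounded in the Euclidean norm, but it is bounded in scaled norms. Keep $y$ fixed and put $\Psi=L(\cdot,y)$. Let $S(\cdot)$ be the symmetric part of $\Psi'(\cdot)$, and write $S=S(x)$. Then

$$S\succeq0,\qquad 0\preceq y_i\nabla^2g_i(x)\preceq S\preceq\mu P,\qquad\text{where } P=I+S/\mu. \tag{7}$$

Put $\|\xi\|_P^2=\xi^TP\xi$. For $d=(\xi,v)$ and $f=(f_1,f_2)$ in $R^n\times R^m$ define

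$$\|d\|_w^2=\|\xi\|_P^2+\sum_i\Big[\Big(\frac{v_i}{y_i}\Big)^2+\Big(\frac{\nabla g_i^T\xi}{s_i}\Big)^2\Big],\qquad \|f\|_*^2=\frac{f_1^TP^{-1}f_1+\|f_2\|^2}{\mu^2}.$$

Note that $\|d\|\le C\|d\|_w$ and $\|f\|_*\le\|f\|/\mu$. The next proof adapts the usual estimate for monotone complementarity problems [9].

**Lemma 4** *The matrix $J$ is nonsingular and $\|J^{-1}f\|_w\le C\|f\|_*$. Moreover,*

$$\|\Delta w\|_w\le C,\qquad\|L'(w)\Delta w\|\le C\mu. \tag{8}$$

**Proof.** Let $Jd=f$. Put $a_i=\nabla g_i^T\xi/s_i$, $b_i=v_i/y_i$ and $\pi_i=y_is_i/\mu$. The second block says $a_i-b_i=f_{2,i}/(\mu\pi_i)$. Multiplying the first block by $\xi^T/\mu$ gives

$$\|\xi\|^2+(1-\mu)\Big(\frac{\xi^TS\xi}{\mu}+\sum_i\pi_ia_ib_i\Big)=\frac{\xi^Tf_1}{\mu}.$$

Insert $2a_ib_i=a_i^2+b_i^2-(a_i-b_i)^2$ and use (3). We obtain

$$\gamma\|d\|_w^2\le\|d\|_w\|f\|_*+C\|f\|_*^2,$$

which proves the first assertion. Since $H_\mu'=(x-x^{(0)}-L,\ c)$ is bounded, the right side of (4) has norm at most $C\mu$. So $\|\Delta w\|_w\le C$. The first block of $J\Delta w$ is $(1-\mu)L'\Delta w+\mu\Delta x$, and the last estimate follows. ∎

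The next lemma is a matrix form of Glaeser's inequality [6]. Estimates of this kind were used by Nesterov [11] for convex functions, and by Antonakopoulos and Wright [3] for monotone equations.

**Lemma 5** *Under Assumption B, the directional derivatives of $S$ at $x$ satisfy*

$$|\xi^T(\partial_\zeta S)\xi'|\le C\sqrt\mu\,\|\zeta\|\,\|\xi\|_P\|\xi'\|_P\qquad(\zeta,\xi,\xi'\in R^n).$$

**Proof.** For a unit vector $\zeta$, Taylor's formula gives

$$0\preceq S(x\pm\sqrt\mu\,\zeta)\preceq S\pm\sqrt\mu\,\partial_\zeta S+C\mu I.$$

Hence $\pm\partial_\zeta S\preceq C\sqrt\mu\,P$, which is equivalent to the assertion. ∎

**Theorem 1** *Under Assumption A, Algorithm 2.1 is well defined, and its iterates are bounded and strictly feasible. For $k\ge1$ and $\bar x\in X$,*

$$F(x^{(k)})^T(x^{(k)}-\bar x)\le C\mu_k(1+\|x^{(k)}-\bar x\|). \tag{9}$$

*Furthermore:*

(i) *$N(\epsilon)\le C/\epsilon$, and every cluster point of $\{x^{(k)}\}$ solves (1).*

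(ii) *If Assumption B holds and $F'-F'^T$ is constant, then $N(\epsilon)\le C\epsilon^{-1/2}$.*

(iii) *If $F$ and $g$ are affine, then $N(\epsilon)\le C\log(1/\epsilon)$.*

**Proof.** Lemma 2 covers the first iteration, so consider an iterate with $k\ge1$. Lemma 3 gives boundedness. By convexity, $F(x)^T(x-\bar x)\le L(w)^T(x-\bar x)+y^Ts$, so (9) follows from Lemma 3 and (3). By (8),

$$\|\Delta x\|_P\le C,\qquad|\Delta y_i|\le Cy_i,\qquad|\Delta y_i\,\nabla g_i^T\Delta x|\le C\mu. \tag{10}$$

In particular, the sign test holds for $\lambda\le\gamma$.

Put $h=\lambda\Delta x$ and $E=L(w+\lambda\Delta w)-L(w)-\lambda L'(w)\Delta w$. Expanding and using (4), we get

$$\begin{aligned}
E&=\Psi(x+h)-\Psi(x)-\Psi'(x)h+\lambda\sum_i\Delta y_i\big(\nabla g_i(x+h)-\nabla g_i(x)\big),\\
R_1&=(1-\mu^+)E+\alpha\lambda^2\mu\,(L'(w)\Delta w-\Delta x),\\
R_{2,i}&=(y_i+\lambda\Delta y_i)\big(g_i(x+h)-g_i(x)-\nabla g_i^Th\big)+\lambda^2\Delta y_i\nabla g_i^T\Delta x.
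\end{aligned}$$

Thus $\|R\|\le C\lambda^2$ in case (i). In case (iii), $E$ and the Taylor remainders of $g$ vanish, so $\|R\|\le C\lambda^2\mu$.

In case (ii), every directional derivative of $\Psi'$ is a symmetric matrix. Therefore

$$\zeta^T\Psi''[\Delta x,\Delta x]=\Delta x^T\Psi''[\zeta,\Delta x]=\Delta x^T(\partial_\zeta S)\Delta x,$$

and Lemma 5 gives $\|\Psi''[\Delta x,\Delta x]\|\le C\sqrt\mu$. By (7) and (10), $y_i\Delta x^T\nabla^2g_i\Delta x\le C\mu$. Since $y_i\nabla^2g_i$ is bounded and positive semidefinite, also $\|y_i\nabla^2g_i\Delta x\|\le C\sqrt\mu$. Taylor's formula now gives

$$\|R\|\le C(\lambda^2\sqrt\mu+\lambda^3).$$

Consequently (5) holds for all $\lambda\le\gamma\mu^\theta$, where $\theta=1,\frac12,0$ in cases (i), (ii), (iii). So backtracking terminates with $\lambda_k\ge\gamma\mu_k^\theta$. For $\theta=0$ this is linear convergence. For $\theta>0$,

$$\mu_{k+1}^{-\theta}\ge\mu_k^{-\theta}(1+\theta\alpha\lambda_k)\ge\mu_k^{-\theta}+\theta\alpha\gamma, \tag{11}$$

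so $N(\epsilon)\le C\epsilon^{-\theta}$. The assertion on cluster points follows from (9). ∎

**Remark 2** If $F=\nabla f$ and Assumption B holds, then (9) and (11) give $f(x^{(k)})-f(x^*)=O(k^{-2})$. Also, $\mu_k\ge(1-\alpha)^k$ on every problem, so (iii) is sharp.

Corrector steps can take the place of symmetry. For $k\ge1$ and each trial value $\lambda$, define

$$\Phi(d)=H(w+d,\mu^+)-(1-\lambda)H(w,\mu),\qquad d_0=0,\qquad d_{i+1}=d_i-J^{-1}\Phi(d_i).$$

Since $H$ is affine in $\mu$, we have $d_1=\lambda\Delta w$. The *algorithm with $r$ corrections* keeps the first iteration unchanged and afterwards tests $w+d_{r+1}$ in Step 3. These are the classical chord corrections [1], and they all use the same factorization of $J$.

**Theorem 2** *Under Assumption B, the algorithm with $r\ge0$ corrections satisfies (9) and*

$$N(\epsilon)\le C\epsilon^{-\frac12-\frac1{2(r+1)}},$$

*with $C$ independent of $r$. In particular, $r=\lceil\ln(1/\epsilon)\rceil$ gives $N(\epsilon)\le C\epsilon^{-1/2}$.*

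**Proof.** We first show that

$$\|H_{ww}''(w,\mu)[d,e]\|_*\le C\mu^{-1/2}\|d\|_w\|e\|_w. \tag{12}$$

Let $d=(\xi,v)$ and $e=(\xi',v')$ have $\|d\|_w=\|e\|_w=1$. The entries of the second block are

$$y_i\xi^T\nabla^2g_i\xi'+v_i\nabla g_i^T\xi'+v_i'\nabla g_i^T\xi,$$

and these are $O(\mu)$ by (3) and (7). The first block is $1-\mu$ times

$$\Psi''[\xi,\xi']+\sum_i(v_i\nabla^2g_i\xi'+v_i'\nabla^2g_i\xi).$$

Multiply by $\zeta^T$, where $\|\zeta\|_P=1$. The sum contributes $O(\mu)$ by (7). By Lemma 5, the remaining term is

$$\zeta^T\Psi''[\xi,\xi']=\zeta^T(\partial_\xi S)\xi'+\zeta^T(\partial_{\xi'}S)\xi-\xi^T(\partial_\zeta S)\xi'=O(\sqrt\mu).$$

This proves (12).

Now let $\lambda\le\sqrt\mu$, and let $d$ lie in the ball $\|d\|_w\le2\lambda\|\Delta w\|_w$. By (8) and Taylor's formula,

$$(\Phi'(d)-J)e=H_{ww}''(w,\mu)[d,e]+O\big((\lambda^2+\lambda\mu)\|e\|\big).$$

This vector has Euclidean norm at most $C\lambda\|e\|_w$. By (12), its $*$-norm is at most $C\lambda\mu^{-1/2}\|e\|_w$. By Lemma 4, the map $d\mapsto d-J^{-1}\Phi(d)$ therefore has Lipschitz constant $\omega=C\lambda/\sqrt\mu$ on the ball, in the norm $\|\cdot\|_w$.

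If $\omega\le\frac12$, it maps the ball into itself, and $\|d_{r+1}-d_r\|_w\le C\lambda\omega^r$. Hence

$$\|R\|=\|\Phi(d_{r+1})-\Phi(d_r)-J(d_{r+1}-d_r)\|\le C\lambda^2\omega^r.$$

Put $\theta=\frac12+\frac1{2(r+1)}$ and let $\lambda\le\gamma\mu^\theta$. For a small $\gamma$ independent of $r$ we have $\omega\le\frac12\mu^{1/(2r+2)}$, so $\lambda\omega^r\le\gamma\mu$. Also $\|d_{r+1}\|_w<1$, which gives $y^+>0$. Thus (5) holds, and (11) gives the bound. The proof of (9) is unchanged. ∎

## 4 Worst-case examples

Fix any $\alpha,\beta,\delta\in(0,1)$. The constrained examples have $c_i=1$, so every admissible width is covered.

**Theorem 3** *For all sufficiently small $\epsilon$, the following bounds hold for Algorithm 2.1, with $\gamma>0$ independent of $\epsilon$. Families are indexed by $\epsilon$.*

(i) *There is a $C^3$-bounded family satisfying Assumption A, with $X$ a half-plane and $F$ quadratic, for which $N(\epsilon)\ge\gamma/\epsilon$. For each odd $q\ge3$ there is a fixed problem satisfying Assumption A on the same set, with $F$ polynomial of degree $q$, for which $N(\epsilon)\ge\gamma\epsilon^{-1+2/q}$.*

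(ii) *There is a $C^3$-bounded family in $R^2$ satisfying Assumption B, with $F$ constant, one quadratic constraint and one linear constraint, for which $N(\epsilon)\ge\gamma\epsilon^{-1/2}$.*

(iii) *For each integer $q\ge4$ there is a fixed solvable problem with $X=R^2$ and $F$ the gradient of a convex polynomial, for which $N(\epsilon)\ge\gamma\epsilon^{-(q-3)/(2q-3)}$.*

(iv) *For each integer $p\ge3$ there is a $C^p$-bounded family satisfying Assumption B, with $X=R^4$, for which $N(\epsilon)\ge\gamma\epsilon^{-\frac12-\frac1{p-1}}$. For $p=3$ this is $\gamma/\epsilon$.*

By Lemma 1, parts (i), (iii) and (iv) also apply to the unmodified algorithm of [5]. The four parts are proved in Examples 4.1–4.4.

The common mechanism is a cumulative form of the Maratos effect (see [12]): the cone limits the sum of all future linearization errors. Write $\hat w_k=w^{(k+1)}-w^{(k)}$, and use hats in the same way for coordinates. Put

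$$E_k=L(w^{(k+1)})-L(w^{(k)})-L'(w^{(k)})\hat w_k.$$

**Lemma 6** *Under Assumption A, for $1\le j<l$,*

$$\sum_{k=j}^{l-1}\lambda_k\mu_k\le\frac{\mu_j}{\alpha},\qquad\Big\|\sum_{k=j}^{l-1}E_k\Big\|\le C\mu_j.$$

**Proof.** The first bound follows from $\alpha\lambda_k\mu_k=\mu_k-\mu_{k+1}$. The second sum equals

$$L(w^{(l)})-L(w^{(j)})-\sum_{k=j}^{l-1}\lambda_kL'(w^{(k)})\Delta w^{(k)}.$$

Apply Lemma 3, (8) and the first bound. ∎

In Examples 4.1–4.3 we choose a large constant $A$ and put $\eta=A\epsilon$, $j=N(\eta)$ and $l=N(\epsilon)$. Then

$$(1-\alpha)\eta\le\mu_j<\eta,\qquad(1-\alpha)\epsilon\le\mu_l<\epsilon.$$

Sums run over $j\le k<l$. The data are uniformly bounded for $\eta\le1$, so the constants in the lemmas do not depend on $A$.

**Example 4.1** Let $x=(t,z)$, $g=-z$, $x^{(0)}=(1,1)$, $y^{(0)}=1$ and

$$F(t,z)=\big(\psi(t)+tz,\ 1-t^2/2\big),\qquad\text{where }\psi(t)=\eta t\ \text{ or }\ \psi(t)=t^q.$$

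The symmetric part of $F'$ is $\mathrm{diag}(\psi'+z,0)$, so $F$ is monotone on $X$. The origin is a solution. The second component of $L$ is $1-t^2/2-y$, so that of $E_k$ is $-\hat t_k^2/2$. Lemma 6 and the Cauchy-Schwarz inequality give

$$(t_j-t_l)^2\le(l-j)\sum\hat t_k^2\le C\eta N(\epsilon). \tag{13}$$

By the first component of (2), every iterate satisfies

$$(1-\beta)\mu\le(1-\mu)(\psi(t)+tz)+\mu t\le2\mu. \tag{14}$$

In particular $t>0$. If $t\le1$ and $\mu$ is small, then $\|L\|\le C\mu$ gives $y\ge\frac14$, and (3) gives $z\le8\mu$.

Let $\psi=\eta t$. Then (14) gives $t_j\ge\kappa:=(1-\beta)/(9+(1-\alpha)^{-1})$ and $t_l\le4/A$. With $A=8/\kappa$, (13) yields $N(\epsilon)\ge\gamma/\epsilon$.

Let $\psi=t^q$. Then (14) gives $t\to0$, and hence $(1-\beta)\mu/2\le t^q\le4\mu$ for small $\mu$. For large $A$ we get $t_j-t_l\ge\epsilon^{1/q}$, and (13) yields $N(\epsilon)\ge\gamma\epsilon^{-1+2/q}$. This proves (i). ∎

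**Remark 3** The second mapping is the KKT mapping of the program $\min\{t^{q+1}/(q+1):t^2/2\le1\}$. Applied directly to this program, the algorithm needs $O(\epsilon^{-1/2})$ iterations by Theorem 1. For large $q$, passing to the complementarity formulation raises the count to nearly $1/\epsilon$.

**Example 4.2** Let $x=(t,z)$, $x^{(0)}=(0,1)$, $y^{(0)}=(1,1)$ and

$$F=(-\sqrt\eta,\ 1),\qquad g_1=t^2/2-z,\qquad g_2=-z.$$

The solution is $(\sqrt\eta,\eta/2)$, and $L=(y_1t-\sqrt\eta,\ 1-y_1-y_2)$. For $k\ge j$ and small $\eta$, Lemma 3 gives

$$|y_1+y_2-1|\le C\eta,\qquad y_1\le2,\qquad\tfrac12\sqrt\eta\le y_1t\le2\sqrt\eta.$$

Hence $t\ge\sqrt\eta/4$ and $t/y_1\ge\sqrt\eta/8$.

At iterate $l$ we have $z>t^2/2\ge\eta/32$, so $y_2\le64/A$ by (3).

At iterate $j$ we claim that $y_2\ge\kappa:=(1-\alpha)(1-\beta)/12$. This is clear if $y_2>\frac14$. Otherwise $y_1\ge\frac12$, so $t\le4\sqrt\eta$ and $z=t^2/2+s_1\le12\eta$. The claim then follows from (3).

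Take $A=128/\kappa$. For small $\eta$, the multiplier $y_1$ increases by at least $\kappa/4$ between iterates $j$ and $l$.

At each step, (8) gives $|y_1\hat t+t\hat y_1|\le C\lambda_k\mu_k$ and $|\hat y_1|\le Cy_1$. The first component of $-E_k$ is therefore

$$-\hat y_1\hat t\ge\frac t{y_1}\hat y_1^2-C\lambda_k\mu_k\ge\frac{\sqrt\eta}8\hat y_1^2-C\lambda_k\mu_k.$$

By Lemma 6, $\sum\hat y_1^2\le C\sqrt\eta$. The Cauchy-Schwarz inequality gives $(\kappa/4)^2\le C\sqrt\eta\,N(\epsilon)$, which proves (ii). ∎

**Example 4.3** Let $m=0$, $x^{(0)}=(1,0)$ and $F=\nabla f$, where

$$f(t,z)=\tfrac12(1+t^2)z^2+\tfrac14z^4+zt^q+Bt^{2q-2}.$$

We have $f_{zz}=1+t^2+3z^2$, $f_{tz}=2tz+qt^{q-1}$ and $f_{tt}\ge z^2/2+B't^{2q-4}$, where $B'=(2q-2)(2q-3)B-q^2(q-1)^2/2$. For large $B$,

$$f_{tt}f_{zz}\ge(\tfrac12+3B't^{2q-4})z^2+B't^{2q-2}\ge8t^2z^2+2q^2t^{2q-2}\ge f_{tz}^2.$$

For the middle inequality, treat $|t|\le\frac14$ and $|t|>\frac14$ separately. Fix such a $B$. Then $f$ is convex, and

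$$F_1=tz^2+qzt^{q-1}+(2q-2)Bt^{2q-3},\qquad F_2=z(1+t^2+z^2)+t^q.$$

If $F_2=0$, then $|z|\le|t|^q$, so $F_1=(2q-2)Bt^{2q-3}+O(|t|^{2q-1})$ near the origin. Thus the origin is an isolated zero of $F$, and by convexity the only one. By Theorem 1, the iterates tend to it.

Along the iterates, $|F_2|\le C\mu$ gives $|z|\le|t|^q+C\mu$. Therefore

$$F_1=(2q-2)Bt^{2q-3}(1+o(1))+o(\mu).$$

Since $|(1-\mu)F_1+\mu(t-1)|\le\beta\mu$, we obtain $\gamma\mu\le t^{2q-3}\le C\mu$ for small $\mu$.

Put $\tau=\epsilon^{1/(2q-3)}$, and fix $A$ so large that $t_j-t_l\ge\tau$. For $j\le k\le l$ we have $\gamma\tau\le t_k\le C\tau$ and $|z_k|\le C\tau^q$. By (8), $|f_{tz}\hat t+f_{zz}\hat z|\le C\lambda_k\mu_k$, so

$$|\hat z|\le C(\tau^{q-1}|\hat t|+\lambda_k\mu_k).$$

For some point $(\tilde t,\tilde z)$ on the $k$th step, the second component of $E_k$ equals

$$\Big(\tbinom q2\tilde t^{\,q-2}+\tilde z\Big)\hat t^2+2\tilde t\,\hat t\hat z+3\tilde z\hat z^2.$$

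For small $\tau$ this is at least $\gamma\tau^{q-2}\hat t^2-C\lambda_k\mu_k$. Lemma 6 gives $\sum\hat t_k^2\le C\epsilon\tau^{2-q}$. By the Cauchy-Schwarz inequality, $N(\epsilon)\ge\gamma\tau^q/\epsilon$, which proves (iii). ∎

Here $J$ is positive definite for all $x$ and all $\mu\in(0,1]$. Thus nonsingularity alone does not give the linear rate of [5, Theorem 3].

**Example 4.4** This example makes the iterates wind around a thin helix. Each step adds an error of the same sign to one equation.

*Construction.* Choose $j$ so that $\eta=(1-\alpha)^j\in[2\epsilon,2\epsilon/(1-\alpha))$. Put

$$a=\beta/2,\qquad T=A\eta^{1/(p-1)},\qquad\sigma=\sqrt\eta/(4T).$$

The constant $A\ge1$ is fixed below, and $\epsilon$ is then taken so small that $T$ is small. Since $p\ge3$, we have $T\ge A\sqrt\eta$.

Let $\rho$ be smooth and nondecreasing, with $\rho(b)=0$ for $b\le9$ and $\rho(b)=b$ for $b\ge16$. Let $\chi:R\to[0,1]$ be a translate, specified below, of a fixed smooth step function. Put

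$$\phi(t)=T\chi(t)\big(\cos(t/T),\ \sin(t/T)\big).$$

Take $m=0$, $x=(t,u,z)\in R\times R^2\times R$, $x^{(0)}=0$ and

$$F(t,u,z)=\begin{pmatrix}\eta(t-a)\\ \eta\big[(1+\rho(\|u\|^2/T^2))u-\phi(t)\big]\\ z+\sigma\|u\|^2/2\end{pmatrix}.$$

It has the uniformly bounded zero $t=a$, $u=\phi(a)$, $z=-\sigma\|u\|^2/2$.

*Monotonicity and smoothness.* For small $T$ we have $\|\phi'\|\le\sqrt2$. Put $b=\|u\|^2/T^2$. The quadratic form of $F'$ in a direction $(\tau,\xi,\zeta)$ is at least

$$\eta\tau^2-\sqrt2\eta|\tau|\|\xi\|+\eta(1+\rho(b))\|\xi\|^2+\zeta^2-\sigma\|u\|\|\xi\||\zeta|\ \ge\ \eta\Big(\frac12+\rho(b)-\frac b{64}\Big)\|\xi\|^2\ge0.$$

So $F$ is monotone on $R^4$. Moreover,

$$\eta\rho(b)u=\eta T^{-2}\|u\|^2u+\eta TQ(u/T)$$

for a fixed smooth $Q$ with compact support. We have $\sigma\le1$, $\eta T^{-2}\le1$, and $\eta T^{1-i}\le1$ for $0\le i\le p$. Hence the family is $C^p$-bounded, with bounds independent of $A$.

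*The first coordinate.* Put $\nu=(1-\mu)\eta$ and $D=\nu+\mu$. The first component of $H$ is $U=Dt-\nu a$. Equation (4) and the value at a trial point are

$$D\Delta t=-U+\alpha\mu\big((1-\eta)t+\eta a\big),\qquad U^+=(1-\lambda)U-\alpha\lambda^2\mu(1-\eta)\Delta t.$$

By induction, $\Delta t>0$ at all iterates, and $t\ge0$ and $U\le0$ at all iterates and trial points. It follows that $t\le a$, $\Delta t\le a$ and $|U|\le\eta a$.

With $\omega=\alpha\mu(1-\eta)/D<1$, we have $D\Delta t\ge\nu a-(1-\omega)Dt\ge\omega\nu a$. For small $\eta$ this gives

$$\Delta t\ge\kappa:=\alpha(1-\alpha)a/24\qquad\text{if }\ \eta/2\le\mu\le\eta/(1-\alpha). \tag{15}$$

Let $\bar t$ be the value of $t$ after $j-1$ full steps. It does not depend on $\chi$. Choose $\chi$ equal to $0$ on $(-\infty,\bar t]$ and to $1$ on $[\bar t+\kappa,\infty)$.

As long as $t\le\bar t$, $u=0$ and $z=0$, equation (4) gives $\Delta u=0$ and $\Delta z=0$. The full step then has residual at most $\eta a+\eta T\le\beta\eta$. So the first $j$ full steps are accepted, $\mu_j=\eta$ and $u_j=0$. By (15), $t_j\ge\bar t+\kappa$. For all $t\ge t_j$ we therefore have

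$$\|\phi\|=T,\qquad\|\phi'\|=1,\qquad\|\phi''\|=1/T.$$

*The slow phase.* Let $l=N(\eta/2)\le N(\epsilon)$. For $j\le k<l$ we have $\eta/2\le\mu\le\eta$ and $\eta/2\le\nu\le\eta\le D\le2\eta$. The last component of $E_k$ is $\sigma\|\hat u_k\|^2/2$. Lemma 6 and the identity $\alpha\sum\lambda_k\mu_k=\eta-\mu_l$ give

$$\sum\|\hat u_k\|^2\le C\sqrt\eta\,T,\qquad\sum\lambda_k\ge\tfrac12. \tag{16}$$

Put $V=Du-\nu\phi(t)$. We prove by induction that $\|V_k\|\le2\eta T$ for $j\le k\le l$. At the start, $\|V_j\|\le\eta T$.

Suppose the bound holds up to an index $k<l$. Then $\|u_k\|\le3T$, so at iterate $k$ the middle block of $H$ agrees with $V$ to first order. Equation (4) reads

$$D\Delta u-\nu\phi'(t)\Delta t=-V+\alpha\mu\big((1-\eta)u+\eta\phi(t)\big).$$

The right side has norm at most $6\eta T$. By (15), for small $T$,

$$\kappa/8\le\|\Delta u\|\le2,\qquad\text{so}\qquad\lambda_k\le C\|\hat u_k\|. \tag{17}$$

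The same equation gives

$$V_{k+1}-(1-\lambda_k)V_k=\hat D\hat u-\hat\nu\,\phi'(t_k)\hat t-\nu_{k+1}\big(\phi(t_{k+1})-\phi(t_k)-\phi'(t_k)\hat t\big).$$

Since $|\hat D|,|\hat\nu|\le\lambda_k\eta$, this has norm at most $4\eta\lambda_k^2/T$. Sum over the steps $j,\dots,k$ and use (16) and (17). We get

$$\|V_{k+1}\|\le\eta T+C_1\eta^{3/2},$$

with $C_1$ independent of $A$. Fix $A=\max\{1,C_1\}$. Since $T\ge A\sqrt\eta$, the induction closes.

Thus (17) holds for all $j\le k<l$. By (16) and the Cauchy-Schwarz inequality,

$$\tfrac14\le(l-j)\sum\lambda_k^2\le C\sqrt\eta\,T\,N(\epsilon).$$

This proves (iv), and completes the proofs of Theorem 3 and of Table 1. ∎

**Remark 4** For $C^p$-bounded families satisfying Assumption B with $p\ge4$, our results place the worst-case exponent between $\frac12+\frac1{p-1}$ and $1$. We do not determine it. We also do not claim that Theorem 2 is sharp for $r\ge1$.
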